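# Selling Information to a Competitor in Installments

Claude

*Autonomous unpublished manuscript*

## Abstract

Falconer et al. (2025) find the best menu of prepaid experiments for a seller that loses $\tau$ whenever a rival buyer chooses the correct action. We determine how much more the seller can earn by alternating disclosure with payments, in the same model with binary states and actions and a common prior. The seller commits, payments are never refunded, and the buyer may leave at any time.

If the buyer's values for full information lie within a factor $\kappa$ of one another, the worst-case gain is a factor $(1+o(1))\ln\ln\kappa$ without competition and $\Theta(\kappa^{\tau/(1-\tau)})$ for fixed $0<\tau<1$. When one state is rare and $0<\tau<1$, we identify the critical moment of the buyer's likelihood ratio that guarantees the seller a constant share of the surplus. It is strictly lower with installments than with menus. For every continuous, strictly positive belief density on $[0,1]$, the gain converges to $1/(2-2\ln 2)\approx1.63$ as $\tau\uparrow1$. The upper bounds hold for any number of rounds.

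## 1 Introduction

A data vendor need not collect its whole fee before it says anything. It can release a preview, bill for each further report, and let the client cancel at will. If the client is also a rival, every useful report costs the vendor something downstream. We ask how much such a vendor loses by insisting on payment in advance.

Falconer et al. (2025) study this vendor in the screening framework of Bergemann, Bonatti and Smolin (2018). The buyer has a private belief about a binary state and earns one by matching it, which costs the seller $\tau$. They characterize optimal menus of experiments. They also show that, for positive and continuously differentiable belief densities, one price for full information is the best menu once $\tau$ is close to one. Their analysis explicitly sets aside contracts with several stages. Bergemann, Cai, Velegkas and Zhao (2022) compare a single price with the best menu in the absence of competition, also under payment in advance.

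The closest work on contracts with several stages is Babaioff, Kleinberg and Paes Leme (2012), whose model of protocols we adopt. They show that several rounds can be needed when the buyer may abandon the interaction. For general decision problems, they also exhibit gaps between classes of one-round mechanisms that are linear in the number of types. Hörner and Skrzypacz (2016) obtain gradual disclosure when neither party can commit and the buyer has no private type. Zheng and Chen (2021), Drakopoulos and Makhdoumi (2023), and Milchtaich (2026) study the gains from free previews. Thus the idea that staged disclosure can raise revenue is known. Our contribution is to find the size of the gain in the binary model, with upper bounds over all protocols and constructions that match them.

An example shows where the gain comes from. Suppose the buyer assigns probability $1/5$ or $1/2$ to state 1. A menu that informs both types fully can charge only $1/5$. Now let a free preview rule out state 1 half of the time in state 0, and otherwise offer the state for $1/3$. After the offer, the two beliefs are $1/3$ and $2/3$, so both types are willing to pay. Both learn the state, and their expected payments are $1/5$ and $1/4$. The preview makes payments depend on the state, which screens beliefs as in Crémer and McLean (1988). The buyer's freedom to leave limits how far this can go.

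We obtain three results.

First, suppose the values for full information lie within a factor $\kappa$. Without competition, the worst-case ratio between the best protocol and the best menu is asymptotically $\ln\ln\kappa$. With any fixed $0<\tau<1$, it is of order $\kappa^{\tau/(1-\tau)}$. Plans consisting of a free preview and one payment attain both rates.

Second, competition creates adverse selection, because the buyers most eager to pay are the most costly to serve. When one state is rare, the market can unravel as in Akerlof (1970). For $0<\tau<1$, we find the critical tail exponent for menus and a strictly smaller one for protocols. For one exponentially distributed signal, menus unravel when $\tau>1/2$, whereas protocols survive until $\tau\approx0.77$.

Third, the optimality of a single price near $\tau=1$ depends on payment in advance. For every continuous, strictly positive density, the best menu earns a limiting share $2-2\ln2\approx61\%$ of what the best protocol earns.

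All the upper bounds that exploit the right to leave use one deviation: spend up to a cap, then leave and guess. Averaging over caps with exponential weights cancels the unknown distribution of payments. This yields an inequality that is valid for every protocol and is asymptotically tight for a family of installment plans.

Section 2 describes the model, and Section 3 develops the inequality and the plans. Sections 4–6 give the three results. Section 7 concludes, and the longer proofs are in Appendix A.

## 2 Environment

**Information structure.** The seller observes a state $X\in\{0,1\}$. The firms share a prior. The buyer observes a private signal, and its type $\theta$ is its posterior probability that $X=1$. Let $F$ be the distribution of $\theta$. The buyer earns one if its action $A\in\{0,1\}$ equals $X$, in which case the seller loses $\tau$. Both firms are risk neutral. We write
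$$\delta=1-\tau,\qquad v(\theta)=\min\{\theta,1-\theta\},$$
so that $v$ is the value of full information.

**Protocols.** A *plan* is a finite tree. At each node, the seller sends a signal, the buyer sends a message, or the seller requests a nonnegative payment. The distribution of a signal depends only on the node and on $X$. The plan continues past a request only if the buyer pays. The buyer may leave at any node, keeping what it has learned and recovering no money.

A *protocol* is a family of plans, of which the buyer uses at most one. The family may be infinite, with no common bound on depth. A *menu* is a protocol in which each plan is one payment followed by one signal. These are the contracts of Falconer et al. (2025).

**Timing and profit.** The seller commits to a protocol before the state and the type are realized. The buyer then picks a pure strategy, which specifies a plan, its messages, when to leave, and its action. We consider protocols in which every type has an optimal strategy, and we let the seller select measurably among optimal strategies.

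Let $V(\theta)$ be the resulting increase in the probability of a correct action, and let $U(\theta)$ be the buyer's rent. The expected payment is $V-U$, so $0\le U\le V\le v$. Profit relative to withholding is
$$\mathbb E[\delta V(\theta)-U(\theta)].\tag{1}$$
Withholding therefore remains optimal for $\tau\ge1$, and we assume $0\le\tau<1$. Let $\Pi^M$ and $\Pi^P$ be the suprema of (1) over menus and over protocols. Then
$$\Pi^M\le\Pi^P\le\delta\,\mathbb E v.$$

## 3 Mechanism Design

**Value of strategies.** Let $\mathbb P_x$ and $\mathbb E_x$ condition on $X=x$. For a strategy with total payment $T$, define
$$\alpha=\mathbb P_1(A=1),\qquad \varphi=\mathbb P_0(A=1),\qquad s=\alpha-\mathbb E_1T,\qquad b=\varphi+\mathbb E_0T.$$
Relative to always choosing action 0, the strategy gains $s$ in state 1 and loses $b$ in state 0. A type with odds $\omega=\theta/(1-\theta)$ therefore maximizes $\omega s-b$. For every $\omega\ge0$, put
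$$W(\omega)=\sup_{\text{strategies}}(\omega s-b).\tag{2}$$
The function $W$ is convex and $0\le W(\omega)\le\omega$. A type's optimal strategy satisfies $s\in\partial W(\omega)$ and $b=\omega s-W(\omega)$. Moreover,
$$V=(1-\theta)\big[\omega\alpha-\varphi-(\omega-1)_+\big],\qquad U=(1-\theta)\big[W(\omega)-(\omega-1)_+\big].\tag{3}$$
Types 0 and 1 contribute no profit and can be ignored.

**Leaving early.** Every strategy makes a family of truncated strategies available to every type.

**Lemma 1 (Spending caps).** *For any strategy and $z\ge0$, let $\alpha(z)=\mathbb P_1(A=1\text{ or }T>z)$. For every $\omega'\ge0$,*
$$W(\omega')\ge\omega'\big[\alpha(z)-\mathbb E_1\min\{T,z\}\big]-\varphi-\mathbb E_0\min\{T,z\}-\mathbb P_0(T>z).\tag{4}$$

*Proof.* Follow the strategy until it is about to make a payment that takes the total above $z$. At that point, leave and choose action 1. This deviation pays at most $\min\{T,z\}$, and it chooses action 1 exactly when $A=1$ or $T>z$. ∎

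For $k\ge1$, define $\sigma_k\in(0,1)$ as the solution of
$$\int_\sigma^1e^{\sigma-y}\Big(\frac y\sigma\Big)^k\,dy=1.\tag{5}$$
The left side equals $\int_0^{1-\sigma}e^{-u}(1+u/\sigma)^k\,du$. It decreases from $\infty$ to $0$ in $\sigma$ and increases without bound in $k$. Hence $\sigma_k$ is unique, continuous and strictly increasing in $k$, and it tends to one. Direct integration gives $\sigma_1=1-\ln2$.

**Proposition 2 (Rent inequality).** *Let $k\ge1$ and $\sigma=\sigma_k$. In any protocol, every strategy satisfies, for every $\omega\ge0$,*
$$\sigma\omega\alpha\le b+\int_\sigma^1e^{\sigma-y}\,W\big((y/\sigma)^{k-1}\omega\big)\,dy.\tag{6}$$

To help a buyer recognize state 1, the seller must therefore impose a loss on it in state 0, or concede rent to buyers who consider state 1 at least as likely. The number of rounds does not appear in (6).

**Installment plans.** A *$k$-schedule* consists of payments $t_1,\dots,t_n>0$ with sum below one, and numbers $1=\xi_1>\dots>\xi_{n+1}=0$, such that
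$$\xi_j+\sum_{i<j}\xi_it_i=(1-z_j)^k,\qquad z_j:=\sum_{i<j}t_i,\qquad j=1,\dots,n+1.\tag{7}$$
Its *residual* is $\sigma=1-z_{n+1}$.

**Lemma 3 (Schedules).** *For every $k\ge1$, there are $k$-schedules with residuals arbitrarily close to $\sigma_k$. There is also a one-payment schedule, whose residual $\hat\sigma_k\in(0,1)$ solves $\sigma^k=1-\sigma$.*

Given a schedule and numbers $\alpha,B\in[0,1]$, the *plan with scale $(\alpha,B)$* runs as follows.

1. A free preview says "continue" with probability $\alpha$ in state 1 and $B\alpha^k$ in state 0. Otherwise it says "stop".
2. As long as the last signal was "continue", the seller requests the next payment $t_j$, for $j=1,\dots,n$.
3. After payment $j$, the seller says "continue" surely in state 1, and with probability $\xi_{j+1}/\xi_j$ in state 0. Otherwise it says "stop".

A buyer *completes* the plan if it makes every requested payment and chooses action 1 exactly when it never hears "stop". Condition (7) places all the points at which it might leave with action 1 on the curve $b=Bs^k$.

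**Proposition 4 (Profit guarantee).** *Let $p>1$ and $k=p/(p-1)$. Take a $k$-schedule with residual $\sigma$, and let $0<\bar\omega\le\sigma^{k-1}$. A protocol of plans using this schedule earns at least*
$$\Big(\delta-\frac\sigma p\Big)\,\mathbb E\big[\theta(\omega/\bar\omega)^{p-1};\ \omega\le\bar\omega\big]-\tau\,\mathbb E[\theta;\ \omega>\bar\omega].\tag{8}$$

Each type below the cutoff keeps the fraction $\sigma/p$ of the value it receives. Serving it is profitable when $\delta p>\sigma$.

## 4 Bounded range of types

For $\kappa\ge1$, let $\mathcal F_\kappa$ be the set of distributions under which $v(\theta)\in[v_0,\kappa v_0]$ almost surely for some $v_0>0$. Define
$$\rho(\tau,\kappa)=\sup_{F\in\mathcal F_\kappa}\frac{\Pi^P}{\Pi^M}.$$

**Proposition 5 (Worst-case loss from upfront payment).**

*(a) As $\kappa\to\infty$, $\rho(0,\kappa)=(1+o(1))\ln\ln\kappa$.*

*(b) For every $\tau\in(0,1)$, there is $c_\tau>0$ such that, for all $\kappa\ge1$,*
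$$c_\tau\,\kappa^{\tau/(1-\tau)}\le\rho(\tau,\kappa)\le\tau^{-1}\kappa^{\tau/(1-\tau)}.$$

*Both lower bounds hold for protocols in which each plan consists of a free preview and at most one payment, followed by a signal.*

The two parts differ in what limits the seller. Without competition, the full surplus can be $1+\ln\kappa$ times the profit of the best menu. The buyer's right to leave reduces the attainable gain to a second logarithm. With competition, the upper bound in (b) holds even for the full surplus. On the distributions used for the lower bound, previews already recover a constant share of that surplus, while menus earn only as much as selling to the top type.

## 5 Rare states

Fix the buyer's signal, and suppose its law in state 1 has density $L$ with respect to its law in state 0. Thus $L$ is the likelihood ratio and $\mathbb E_0L=1$. Let the prior odds of state 1 be $\varepsilon$, so that $\omega=\varepsilon L$. As $\varepsilon\downarrow0$, the full surplus is asymptotic to $\delta\varepsilon$. We ask when the seller keeps a constant share of it.

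For $\tau\in(0,1)$, set $p^M=1/(1-\tau)$, and let $p^P>1$ solve
$$(1-\tau)\,p=\sigma_{p/(p-1)}.\tag{9}$$
The ratio $\sigma_{p/(p-1)}/p$ decreases continuously from one to zero. Hence $p^P$ is unique, and $p^P<p^M$ because $\sigma_k<1$.

**Proposition 6 (Critical moments).** *Let $\tau\in(0,1)$ and $J\in\{M,P\}$.*

*(a) If $\mathbb E_0L^p<\infty$ for some $p>p^J$, then $\liminf_{\varepsilon\downarrow0}\Pi^J/\varepsilon>0$.*

*(b) If $c^p\,\mathbb P_0(L>c)$ is nondecreasing in $c>0$ for some $1<p<p^J$, then there is $\eta>0$, independent of $\varepsilon$, such that*
$$\Pi^J\le\mathbb E_0[\varepsilon L;\ \varepsilon L>\eta]=o(\varepsilon).$$
*For $J=P$, this also holds when $p=p^P$.*

Pareto tails show that neither exponent can be lowered. They arise from a simple signal.

**Corollary 7 (Waiting-time signals).** *Let $p>1$ and $k=p/(p-1)$. Suppose the buyer observes an exponential waiting time, with rate $1$ in state 0 and rate $1/k$ in state 1. As $\varepsilon\downarrow0$, profits have the following orders.*

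| Competitive exposure | $\Pi^M$ | $\Pi^P$ |
|---|---|---|
| $0<\tau<1-1/p$ | $\Theta(\varepsilon)$ | $\Theta(\varepsilon)$ |
| $1-1/p<\tau<1-\sigma_k/p$ | $\Theta(\varepsilon^p)$ | $\Theta(\varepsilon)$ |
| $1-\sigma_k/p\le\tau<1$ | $\Theta(\varepsilon^p)$ | $\Theta(\varepsilon^p)$ |

*Proof.* A waiting time $S$ has likelihood ratio $e^{S/p}/k$, so $\mathbb P_0(L>c)=\min\{1,(kc)^{-p}\}$. Proposition 6 gives the lower bounds of order $\varepsilon$ and the upper bounds of order $\varepsilon^p$. Profit never exceeds $\mathbb Ev\le\varepsilon$. Finally, selling full information at a fixed price $c\in(\tau/2,1/2)$ earns at least $(c-\tau/2)\Pr(v\ge c)=\Omega(\varepsilon^p)$. ∎

For $p=2$, equation (5) reduces to $(1+\sigma)e^{1-\sigma}=5/2$, so $\sigma_2\approx0.467$. The middle row then covers exposures from $1/2$ to about $0.767$.

## 6 Continuum of types

The preceding examples concentrate beliefs near certainty. We now turn to the class of densities in Section 5 of Falconer et al. (2025).

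**Proposition 8 (Profit near the withholding threshold).** *Suppose $F$ has a continuous, strictly positive density $f$ on $[0,1]$. As $\tau\uparrow1$,*
$$\Pi^M\sim\frac{f(1/2)}4\,\delta^2,\qquad \Pi^P\sim\frac{f(1/2)}{8(1-\ln2)}\,\delta^2.$$
*In particular, $\Pi^P/\Pi^M\to1/(2-2\ln2)$.*

Installments thus leave the quadratic decay of profit unchanged and improve its coefficient by a universal factor. Two plans suffice to approach this factor. One gradually rules out state 0, and the other gradually rules out state 1. Neither uses a free preview.

The schedule can be given explicitly. For $k=1$, the choice
$$t_j=1-2^{-1/n},\qquad \xi_j=2^{1-(j-1)/n}-1$$
satisfies (7), with residual $\sigma=1-n(1-2^{-1/n})$. The proof shows that a small discount on the last payment then earns asymptotically $1/(2\sigma)$ times the profit of the best menu. Two installments already add more than $20\%$.

## 7 Conclusions

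Payment in advance is a mild restriction without competition: the worst-case loss is doubly logarithmic in the range of values. Any fixed exposure $0<\tau<1$ makes the loss polynomial. Installments also sustain trade under heavier tails than menus do, and they retain a fixed advantage near the withholding threshold for continuous positive densities.

These conclusions use binary states and actions, a common prior, and commitment by the seller. We have not characterized the optimal protocol for a given distribution and a given exposure. Equality in (6) for the limiting installment plans suggests that they are a natural starting point for that problem.

## A Proofs

We repeatedly use the *threshold decomposition* familiar from Myerson (1981) and Riley and Zeckhauser (1983). A nondecreasing function $x$ with values in $[0,1]$ satisfies $x=\int_0^1\mathbf 1\{x>y\}\,dy$, and each set $\{x>y\}$ is an upper interval, possibly empty. An integral that is linear in $x$ can therefore be bounded by considering indicators of upper intervals. Subgradients selected by the buyer's types are extended to other arguments by right derivatives.

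### Proof of Proposition 2

Write $t=1-\sigma$. Substituting $y=1-z$ in (5) gives $\int_0^te^z(1-z)^k\,dz=e^t\sigma^k$. Integration by parts then yields
$$k\int_0^te^z(1-z)^{k-1}\,dz=1.\tag{10}$$
Define
$$\lambda(z)=\Big(\frac{1-z}\sigma\Big)^{k-1},\qquad g(z)=e^{z-t}\lambda(z),\qquad H(z)=\int_z^tg,\qquad G_x(z)=\mathbb P_x(T>z).$$
Note that $\mathbb E_x\min\{T,z\}=\int_0^zG_x$. Apply (4) with $\omega'=\lambda(z)\omega$, multiply by $e^{z-t}$, and integrate over $[0,t]$.

The terms subtracted for state 0 total
$$(1-e^{-t})\varphi+\int_0^t\frac d{dz}\Big[e^{z-t}\int_0^zG_0\Big]dz=(1-e^{-t})\varphi+\int_0^tG_0\le b.$$

By Fubini's theorem, the terms for state 1 total
$$\omega\int_0^t\big[g(z)\alpha(z)-H(z)G_1(z)\big]dz.$$
Since $1-u/(1-z)\le1-u$, identity (10) gives
$$\frac{H(z)}{g(z)}=\int_0^{t-z}e^u\Big(1-\frac u{1-z}\Big)^{k-1}du\le\frac1k\le1.$$
We also have $G_1(z)\le\alpha(z)$ and $\alpha\le\alpha(z)$. The terms for state 1 are therefore at least
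$$\omega\int_0^t(g-H)\,\alpha(z)\,dz\ \ge\ \omega\alpha\int_0^t(g-H)\,dz=\omega\alpha\int_0^t(1-z)g(z)\,dz=\sigma\omega\alpha,$$
where the last equality is (5). Combining the two bounds proves (6). ∎

### Proof of Lemma 3

For $n=1$, condition (7) reads $t_1=(1-t_1)^k$, which proves the second claim. In general, (7) is equivalent to $\xi_1=1$ and
$$\xi_{j+1}=(1-t_j)\xi_j-\big[(1-z_j)^k-(1-z_j-t_j)^k\big].$$
With equal payments $h$, this is an Euler scheme for $\xi'=-\xi-k(1-z)^{k-1}$ with $\xi(0)=1$. As $h\downarrow0$, it converges uniformly on compact subsets of $[0,1)$ to
$$\xi(z)=e^{-z}\Big[1-k\int_0^ze^u(1-u)^{k-1}du\Big].$$
By (10), this function changes sign exactly once, at $z=1-\sigma_k$.

Run the recursion until the first nonpositive iterate. By continuity, the last payment can be shortened so that this iterate is zero. The iterates decrease while they are positive, so the result is a schedule. Its residual tends to $\sigma_k$ as $h\downarrow0$. ∎

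### Proof of Proposition 4

Put $B=\bar\omega/(k\sigma^{k-1})\le1$, and offer the plans with scales $(\alpha,B)$ for all $\alpha\in[0,1]$. We first bound every deviation.

Fix a plan. A "stop" after a payment reveals state 0, so action 0 is then dominant. Paying and later choosing action 0 after "continue" is dominated by choosing action 0 without paying.

Suppose the buyer chooses action 0 when the preview says "stop". Its remaining options are $(s,b)=(0,0)$, or making up to $j-1$ payments and choosing action 1 if it has not heard "stop". By (7), the latter gives
$$s=\alpha(1-z_j),\qquad b=B\alpha^k\Big(\xi_j+\sum_{i<j}\xi_it_i\Big)=Bs^k.$$
Choosing action 1 when the preview says "stop" adds $(1-\alpha,\,1-B\alpha^k)$ to one of these pairs. Since $s\le\alpha$, convexity gives
$$B(s+1-\alpha)^k-Bs^k\le B-B\alpha^k\le1-B\alpha^k.$$
The new pair therefore lies on or above the curve $b=Bs^k$. Nonparticipation is covered, since it amounts to ignoring the preview. Hence
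$$W(\omega)\le\max_{0\le s\le1}(\omega s-Bs^k).$$

For $\omega\le\bar\omega$, the maximum is attained at $s=\sigma\alpha$ with $\alpha=(\omega/\bar\omega)^{p-1}$. Completing the plan with this $\alpha$ attains that point and is therefore optimal. It gives $\varphi=0$ and $W(\omega)=\omega\sigma\alpha/p$. Since $\omega\le1$, (3) gives
$$\delta V-U=(\delta-\sigma/p)\,\theta\alpha.$$

The attainable pairs $(s,b)$ form finitely many continuous curves indexed by $\alpha\in[0,1]$. The other types thus have measurable optimal strategies. Each of them contributes at least $-\tau V\ge-\tau\theta$, because payments are nonnegative. ∎

### Proof of Proposition 5

**Upper bound in (b).** Selling full information at price $c$ earns
$$Q(c)=\mathbb E[c-\tau v;\ v\ge c]=\delta c\Pr(v\ge c)-\tau\Gamma(c),\qquad \Gamma(c):=\mathbb E(v-c)_+.$$
Almost everywhere,
$$\frac d{dc}\big[c^{\tau/\delta}\Gamma(c)\big]=-\frac1\delta\,c^{\tau/\delta-1}Q(c).\tag{11}$$
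Integrate over $[v_0,\kappa v_0]$, using $Q\le\Pi^M$ and $\Gamma(\kappa v_0)=0$. This gives $\Gamma(v_0)\le\Pi^M(\kappa^{\tau/\delta}-1)/\tau$. Therefore
$$\Pi^P\le\delta\,\mathbb Ev=Q(v_0)+\Gamma(v_0)\le\tau^{-1}\kappa^{\tau/\delta}\,\Pi^M.$$

**Lower bounds.** Let $\Pr(Z>y)=y^{-1/\delta}$ for $y\ge1$. Put $Y=\min\{Z,\kappa\}$ and $\theta=v_0Y$, with $\kappa v_0<1/2$. Direct integration gives $Q(c)=\delta v_0\kappa^{-\tau/\delta}$ on $[v_0,\kappa v_0]$, and $Q$ is smaller elsewhere.

No menu does better. In any protocol, on $[0,1/2]$ the rent
$$U(\theta)=\sup\,[\theta s-(1-\theta)b]$$
is convex and nonnegative, vanishes at zero, and has subgradient $u=s+b$. In a menu, $T$ is constant for each strategy, so $u=\alpha+\varphi\ge\alpha$. With $x=\min\{u,1\}$, we obtain
$$\delta V-U\le\delta\theta x(\theta)-\int_0^\theta x.$$
If $x$ is the indicator of an upper interval starting at $c$, the right side equals $c-\tau\theta$ on that interval and zero elsewhere. The threshold decomposition gives
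$$\Pi^M=\sup_cQ(c)=\delta v_0\kappa^{-\tau/\delta}.$$

Now apply Proposition 4 with the one-payment schedule, taking $\bar\omega$ to be the odds of the belief $mv_0$. Fix $p>1$, $m\ge1$ and $\kappa$, and write $\hat\sigma=\hat\sigma_{p/(p-1)}$. As $v_0\downarrow0$, the guarantee (8), divided by $v_0$, converges to
$$(\delta-\hat\sigma/p)\,m^{1-p}\,\mathbb E[Y^p;\ Y\le m]-\tau\,\mathbb E[Y;\ Y>m].\tag{12}$$

For (b), choose $p\in(1,1/\delta)$ with $\delta p>\hat\sigma$. This is possible because, as $p\uparrow1/\delta$, we have $\delta p\to1$ and $\hat\sigma\to\hat\sigma_{1/\tau}<1$. Since $1\le Y\le Z$, expression (12) is at least
$$m^{1-p}\big\{(\delta-\hat\sigma/p)\Pr(Z\le m)-\tau\,\mathbb E[Z^p;\ Z>m]\big\}.$$
This bound does not depend on $\kappa$. It is positive for large $m$, because $\mathbb EZ^p<\infty$. Dividing by $\Pi^M/v_0$ proves the lower bound in (b).

For (a), let $N=1+\ln(2\kappa)$, and take $m=\kappa$ and $k=1+N/\ln N$. Then $p-1=1/(k-1)$, and (12) is at least
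$$(1-\hat\sigma_k)\int_1^\kappa(y/\kappa)^{p-1}\frac{dy}y=(1-\hat\sigma_k)(k-1)\big(1-\kappa^{-1/(k-1)}\big).$$
The last factor tends to one. For fixed $\gamma\in(0,1)$ and $t=\gamma(\ln k)/k$, we have $(1-t)^k=k^{-\gamma+o(1)}>t$ when $k$ is large. Hence $1-\hat\sigma_k\ge(1-o(1))(\ln k)/k$. As $\Pi^M=v_0$ and $\ln k\sim\ln\ln\kappa$, the lower bound in (a) follows.

**Upper bound in (a).** Keep $N=1+\ln(2\kappa)$, and let $\eta=1/\ln N$, with $\kappa$ large enough that $\eta\le1/4$. Fix $F\in\mathcal F_\kappa$ and a protocol. Define
$$R_0=\sup_c c\Pr(c\le\theta\le\eta),\qquad R_1=\sup_c c\Pr(c\le1-\theta\le\eta).$$
We bound revenue from three groups of types.

*Types with $\theta\le\eta$.* Let $\nu$ be the measure on odds induced by $(1-\theta)\,dF$ on these types. Then $c\,\nu([c,\infty))\le R_0$ for all $c>0$. Integrating the tail gives
$$\int_{[c_1,c_2]}\omega\,d\nu\le R_0\big(1+\ln(c_2/c_1)\big).\tag{13}$$
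The odds lie in $[v_0,2\kappa v_0]$, so $\int\omega\,d\nu\le NR_0$.

Apply Lemma 1 to the strategy of type $\omega$, with $z=1/N$ and $\omega'=N\omega$. Markov's inequality gives $\mathbb P_0(T>z)\le Nb$, and hence
$$W(N\omega)\ge N\omega\alpha-\omega-(N+1)b.$$
Convexity gives $W(N\omega)\le N\omega\,s(N\omega)$. The expected payment of this type, divided by $1-\theta$, is therefore
$$\mathbb E_0T+\omega\,\mathbb E_1T\le b+\omega\big(\alpha-s(\omega)\big)\le\omega\big[s(N\omega)-s(\omega)\big]+\frac\omega N+3b.$$

Both $s(N\omega)-s(\omega)$ and $b=\omega s(\omega)-\int_0^\omega s$ are linear in the nondecreasing function $s$, which takes values in $[0,1]$. For the indicator of an upper interval starting at $c$, they are at most $\mathbf 1\{c/N\le\omega\le c\}$ and $c\,\mathbf 1\{\omega\ge c\}$, respectively. By (13) and the threshold decomposition, these types pay at most
$$R_0(1+\ln N)+R_0+3R_0=R_0(\ln N+5).$$

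*Types with $\theta\ge1-\eta$.* By symmetry, they pay at most $R_1(\ln N+5)$.

*Types with $v>\eta$.* Since $c\Pr(v\ge c)\le\Pi^M$ for every $c$, they pay at most
$$\mathbb E[v;\ v>\eta]\le\Pi^M\big(1+\ln(1/\eta)\big).$$

It remains to compare $R_0+R_1$ with $\Pi^M$. Let $\beta=1-2\eta$, and offer two experiments. The first reveals state 1 with probability $\beta$ when it occurs, is otherwise silent, and costs $\beta c_0$. The second does the same for state 0 and costs $\beta c_1$.

A type $\theta\le\eta$ values the first at $\beta\theta$. It values the second at zero, because silence raises its odds only to $\omega/(2\eta)\le1$. The other side is symmetric. Optimizing $c_0$ and $c_1$ gives $\Pi^M\ge\beta(R_0+R_1)$. Consequently,
$$\frac{\Pi^P}{\Pi^M}\le\frac{\ln N+5}{1-2\eta}+1+\ln\ln N=(1+o(1))\ln\ln\kappa.\qquad∎$$

### Proof of Proposition 6

For any function $h$ of the odds, the common prior gives
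$$\mathbb E[(1-\theta)h(\omega)]=\frac{\mathbb E_0\,h(\varepsilon L)}{1+\varepsilon}.$$
Throughout, $k=p/(p-1)$.

**Part (a), protocols.** Since $p>p^P$, we have $\delta p>\sigma_k$. By Lemma 3, some $k$-schedule has residual $\sigma<\delta p$. Take $\bar\omega=m\varepsilon$ in Proposition 4. For all small $\varepsilon$,
$$\frac{1+\varepsilon}\varepsilon\,\Pi^P\ge m^{1-p}\big\{(\delta-\sigma/p)\,\mathbb E_0[L^p;\ L\le m]-\tau\,\mathbb E_0[L^p;\ L>m]\big\}.$$
The right side is positive for a large fixed $m$.

**Part (a), menus.** Define $Q$ and $\Gamma$ as in (11), with $L$ under $\mathbb P_0$ in place of $v$. If $Q\le0$ everywhere, then $c^{\tau/\delta}\Gamma(c)$ is nondecreasing and positive. This is impossible, because $\Gamma(c)=O(c^{1-p})$ and $p-1>\tau/\delta$.

Choose $c>0$ with $Q(c)>0$, and sell full information at price $\varepsilon c/(1+\varepsilon c)$. The purchasers are those with $c\le L\le1/(\varepsilon^2c)$. By dominated convergence, profit divided by $\varepsilon$ tends to $Q(c)$.

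**Part (b).** Fix a protocol. Put $D(c)=\mathbb P_0(\omega>c)$ and
$$\overline W=\mathbb E_0W(\omega)=\int_0^\infty W'(c)D(c)\,dc\le\varepsilon.$$
The hypothesis gives $D(c/\lambda)\le\lambda^pD(c)$ for $\lambda\ge1$. Thus $D$ is locally Lipschitz on $(0,\infty)$, and $-cD'(c)\le pD(c)$ almost everywhere. In particular, $s=W'(\omega)$ almost surely on $\{\omega>0\}$. Since $W'\ge0$,
$$\mathbb E_0W(\lambda\omega)\le\lambda^p\,\overline W,\qquad \mathbb E_0b=\mathbb E_0[\omega W'(\omega)]-\overline W\le(p-1)\overline W.\tag{14}$$
By (1) and (3), $1+\varepsilon$ times the seller's profit equals
$$\mathbb E_0\big[\delta(\omega\alpha-\varphi)-W(\omega)\big]+\tau\,\mathbb E_0(\omega-1)_+.\tag{15}$$

For $J=P$, apply (6) to each type's own strategy and take expectations. Using (14), the identity $(k-1)p=k$, and (5), we obtain
$$\sigma_k\,\mathbb E_0[\omega\alpha]\le(p-1)\overline W+\overline W\int_{\sigma_k}^1e^{\sigma_k-y}(y/\sigma_k)^k\,dy=p\overline W.$$
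If $p\le p^P$, then $\delta p\le\sigma_k$, so the first term of (15) is nonpositive. The claim follows with $\eta=1$.

For $J=M$, each type pays a constant price $t$, and
$$\omega\alpha-\varphi=W(\omega)+(1+\omega)t.$$
We have $t\le b$, and participation gives $(1+\omega)t\le\omega$. Since $p<1/\delta$, we can choose $\eta\in(0,1]$ with $\delta(1+\eta)(p-1)\le\tau$. Use the first bound on $t$ when $\omega\le\eta$, and the second when $\omega>\eta$. By (14), the first term of (15) is at most
$$\big[\delta(1+\eta)(p-1)-\tau\big]\overline W+\delta\,\mathbb E_0[\omega;\ \omega>\eta]\le\delta\,\mathbb E_0[\omega;\ \omega>\eta].$$
The second term is at most $\tau\,\mathbb E_0[\omega;\ \omega>\eta]$, which proves the stated bound. That bound is $o(\varepsilon)$ because $\mathbb E_0L=1$. ∎

### Proof of Proposition 8

**Upper bounds.** Consider types $\theta\le1/2$. As in the proof of Proposition 5, $U$ is convex with subgradient $u=s+b\ge0$. Also $b=\theta u-U\le\theta u$.

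For $k=1$, inequality (6) reads $\sigma_1\omega\alpha\le b+W(\omega)/2$. Multiplying by $1-\theta$ gives
$$\sigma_1V\le\sigma_1\theta\alpha\le\theta(1-\theta)u+\frac U2\le\frac u4+\frac U2.$$
Put $\mu=2\sigma_1$ and $x=\min\{1,u/\mu\}$. Since $V\le1/2$,
$$V\le\frac x2+\frac U\mu,\qquad U(\theta)\ge\mu\int_0^\theta x.\tag{16}$$
For menus, $u\ge\alpha$, so (16) also holds with $\mu=1$.

For $\delta<\mu$, (16) implies
$$\delta V-U\le\frac{\delta x}2-(\mu-\delta)\int_0^\theta x.$$
By the threshold decomposition, the profit from types below $1/2$ is at most
$$\sup_{0\le w\le1/2}\ \int_{1/2-w}^{1/2}\Big[\frac\delta2-(\mu-\delta)\Big(\theta-\frac12+w\Big)\Big]f(\theta)\,d\theta.$$
Because $f$ is bounded above and away from zero, the integral is negative unless $w=O(\delta)$. In that range, it equals
$$f(1/2)\,\frac{\delta w-\mu w^2}2+o(\delta^2)\le\frac{f(1/2)\,\delta^2}{8\mu}+o(\delta^2).$$
Relabeling the states gives the same bound for types above $1/2$. Adding the two proves both upper bounds.

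**Lower bounds.** Fix a $1$-schedule that either has one payment, so that $\sigma=1/2$, or has residual $\sigma<1/2$. Take the plan with scale $(1,1)$, whose preview is uninformative. Reduce its last payment by $d=\delta/(1+\xi_n)$, which is less than $t_n$ for small $\delta$. Offer this plan and its mirror image, obtained by exchanging the states.

In the first plan, leaving with action 1 before payment $j$ gives $s=b=1-z_j$. This is a mixture of the two constant actions and yields no positive rent. Leaving with action 0 is no better than always choosing action 0. By symmetry, each type therefore either completes one of the plans or stays out.

Completing the first plan gives $(s,b)=(\sigma+d,\ \sigma-\xi_nd)$. For $\theta=1/2-w$ with $w\ge0$, the rents from completing the first and second plans are, respectively,
$$\frac\delta2-\big[2\sigma+d(1-\xi_n)\big]w\qquad\text{and}\qquad\frac\delta2-\big[2(1-\sigma)-d(1-\xi_n)\big]w.$$
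For small $\delta$, the first is weakly larger. The two coincide when $n=1$.

Write $\mu'=2\sigma+d(1-\xi_n)$, so that $\mu'\to2\sigma$. The purchasers are the types with $w=|\theta-1/2|\le\delta/(2\mu')$. Each learns the state and contributes
$$\delta\Big(\frac12-w\Big)-\Big(\frac\delta2-\mu'w\Big)=(\mu'-\delta)w.$$
Integrating gives profit
$$(1+o(1))\,\frac{f(1/2)\,\delta^2}{8\sigma}.$$
For $n=1$, the protocol is a single price for full information, which proves the claim for $\Pi^M$. For $\Pi^P$, first let $\delta\downarrow0$ with the schedule fixed, and then let $\sigma\to\sigma_1=1-\ln2$ using Lemma 3. ∎
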